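# The Sparsity Threshold of Generalized PageRank for Seed-Expansion Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized PageRank (GPR) ranks vertices by a nonnegative combination of the landing probabilities of a random walk started at a seed. Existing analyses over undirected block models require at least logarithmic average degree. We determine how sparse the graph can actually be. For the symmetric two-block model with one seed, we prove a sharp threshold at average degree $c_*(\theta)\log n/\log\log n$, where $\theta$ is the community strength and $c_*$ is explicit. Above the threshold, a single landing probability, taken at an explicit walk length, recovers all but a vanishing fraction of the community. Below it, no GPR with $o(\log^3n/d^2)$ steps beats random guessing at any diverging degree $d$, even if its weights are chosen with knowledge of the labels. Personalized and Inverse PageRank do not attain the threshold: they fail at all diverging degrees $d=o(\log n)$. The proofs rest on a Poisson approximation of landing probabilities and a sharp estimate of the delay caused by pendant paths.

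## 1 Introduction

Seed-expansion (SE) methods recover a community from a known member by running a random walk and keeping the vertices with the highest scores. Personalized PageRank (PPR) [3] and heat-kernel PageRank [4] are two such scores. Both are generalized PageRanks (GPRs), that is, nonnegative combinations of $k$-step landing probabilities (LPs). The basic questions are which weights are best, and how much the best weights can achieve.

Kloumann, Ugander and Kleinberg [2] studied the stochastic block model (SBM) and derived PPR from the means of the LPs. Li, Chien and Milenkovic [1] also bounded the fluctuations of the LPs, which led them to the increasing weights of Inverse PageRank (IPR). Their analysis, like that of [5], needs average degree $d=\omega(\log n)$, and sparser graphs are their first open problem. Guarantees for the related averaging dynamics also need logarithmic degree [6]. For sparse graphs, Banerjee, Deka and Olvera-Cravioto [7] treat PPR on directed SBMs with a positive fraction of seeds. Ghandali [8] argues from a walk-count approximation that PPR discounts long walks too heavily. On the other hand, unrestricted algorithms recover almost all labels as soon as $d\to\infty$ [9].

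The logarithmic barrier has a spectral origin. Below degree $\frac12\log n$, the walk matrix acquires large uninformative eigenvalues, even on the giant component [10]. When $d=o(\log n)$, pendant paths of every fixed length are abundant, and they produce eigenvalues arbitrarily close to one. A ranking, however, depends on typical entries of a vector and can tolerate a small fraction of very inaccurate ones.

We use this observation to locate the true limit of GPR methods. First, we prove that the LPs between two typical vertices are, to high precision, sums over a Poisson process of connecting paths. Second, we show that GPRs have a sharp threshold at
$$d_*=\frac{\log(1/\theta)}{\mu(\theta)}\cdot\frac{\log n}{\log\log n}.\tag{1}$$
Here $\mu(\theta)=2$ for $\theta\le1/\sqrt2$, $\mu(\cos\frac{\pi}{2m})=m$ for integers $m\ge2$, and $\mu$ is linear in $\log\theta$ between these points. At $d_*$ the best achievable recall jumps from $1/2$ to $1$. Third, we give weights that attain the threshold, and show that those of PPR and IPR do not. The precise statement is Theorem 4.3.

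Several tools come from earlier work. Growing trees from both ends of a walk, and generating the graph along with the walk, are standard in proofs of cutoff [11, 12, 13]. Regeneration on Galton–Watson trees goes back to [14, 18]. Paths are known to cause stretched-exponential delays on these trees [14, 15], but here we need the exact exponent at large degree. The extremal property of paths that we use is a discrete form of Nicaise's inequality [16]. The cluster coupling of labels is from [17].

## 2 Preliminaries

**The block model.** Fix $\theta\in(0,1)$. The labels $\sigma_v\in\{\pm1\}$ of $n$ vertices are independent and uniform. Given the labels, the edges of $G$ are independent, with
$$p_{uv}=\frac dn(1+\theta\sigma_u\sigma_v).$$
Throughout, $d\to\infty$ and $d\le(\log n)^{C_0}$ for some fixed $C_0$. The seed $s$ is a uniformly random vertex. We write w.h.p. for "with probability tending to one". The letters $c,C$ denote positive constants that may change between lines.

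**GPRs and recall.** Let $P=D^{-1}A$ be the walk matrix, with the convention that a walk at an isolated vertex stays there. Set $y_v^{(k)}=P^k(v,s)$. By reversibility, the $k$-step LP of $v$ is $d_vy_v^{(k)}/d_s$.

For weights $\gamma=(\gamma_0,\dots,\gamma_K)\ge0$, the *degree-normalized GPR* therefore ranks vertices by $\gamma\cdot y_v=\sum_k\gamma_ky_v^{(k)}$. This is our default. The *unnormalized GPR* ranks them by $d_v\,\gamma\cdot y_v$. As in [1], the *recall* $\mathrm{Rec}(\gamma)$ is the fraction of the community $V_s=\{v:\sigma_v=\sigma_s\}$ found among the top $|V_s|$ vertices. We average over uniformly random tie-breaking. Random guessing has recall $1/2+o(1)$.

**The cost of a delay.** Put
$$\ell=\frac{\log n}{\log d},\qquad L=\log\frac1\theta,\qquad L_m=-\log\cos\frac{\pi}{2m},\qquad J(t)=\min_{m\ge2}\,(md+L_mt).$$
The quantity $\ell$ is the typical distance in $G$. A pendant path with $m$ vertices has probability about $e^{-md}$, and it holds a walk for $t$ steps with probability about $e^{-L_mt}$.

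Define $\mu=\mu(\theta)=2$ if $L\ge L_2$, and
$$\mu=m+\frac{L_m-L}{L_m-L_{m+1}}\qquad\text{if }L_{m+1}<L\le L_m.\tag{2}$$
The function $J$ is increasing, concave and $L_2$-Lipschitz. Section C of the Supplement shows that
$$\max_{t\ge0}\,\big(J(t)-Lt\big)=\mu d,\qquad J(t)\le C\big(d+(td^2)^{1/3}\big).\tag{3}$$

**Auxiliary scales.** Let $h$ be any integer sequence with $h=o(\ell)$ and $h\log d/\ell\to\infty$. Set
$$r=10h,\qquad N=d^h,\qquad\eta=d^{-1/16}.$$
Then $N=n^{o(1)}$, $e^{O(\ell)}=N^{o(1)}$, and every power of $\log n$ is $e^{o(\ell)}$.

**Trees.** A *PGW tree* $T$ is a Galton–Watson tree with $\mathrm{Poi}(d)$ offspring. Its root is $o$, and $|u|$ is the depth of $u$. In a labeled PGW tree, the root label is uniform and each child copies its parent's label with probability $(1+\theta)/2$.

Let $\mathcal H$ be the event that $T$ has height at least $r$, and let $(X_t)$ be simple random walk on $T$ from $o$. Probabilities are taken over both the tree and the walk. A time $t\le k$ is a *cut time* if the edge $X_{t-1}X_t$ is crossed only once up to time $k$. The number of cut times is $Z_k$, so $Z_k\le|X_k|$.

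We use the *many-to-one formula*: the expectation of a sum over vertices of depth $j$ equals $d^j$ times the expectation for a path of length $j$ with an independent PGW tree rooted at each of its vertices.

## 3 Landing Probabilities over Sparse Graphs

This section gives the two estimates on which the threshold rests. All proofs are in the Supplement. The first estimate shows that, to leading exponential order, no trap delays a walk more cheaply than a pendant path.

**Lemma 3.1.** For large $n$ and all $0\le j\le k$,
$$\mathbb P(\mathcal H,\ Z_k\le j)\le N^{-1}+(k+1)\,d\,e^{2\eta j}\Big[(2\eta)^{k-j}+e^{-(1-3\eta)J(k-j)}\Big].$$

We next define a Poisson model for the LPs. Let $B$ and $B'$ be the first $r$ generations of independent labeled PGW trees, with roots $s$ and $v$. Write $\partial B$ and $\partial B'$ for their vertices of depth $r$.

For $a\in\partial B'$, $b\in\partial B$ and $j>2r$, form a random tree as follows. Join $a$ to $b$ by a path of length $j-2r$. Then root an independent PGW tree at each interior vertex of this path and at each vertex of $\partial B\cup\partial B'$. We call the result a *bridge* of *span* $j$. Its *weight* $w_k$ is the $k$-step transition probability from $v$ to $s$ in this tree.

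Let $\nu$ be the measure on bridges that assigns mass $d^{j-2r}/n$ to each triple $(a,b,j)$. Given $B$ and $B'$, sample a Poisson process of bridges with intensity
$$(1+\theta^{j-2r}\sigma_a\sigma_b)\,\nu,$$
and let $\hat y^{(k)}$ be the sum of their weights $w_k$. For every nonnegative $F$ that ignores labels, the many-to-one formula gives
$$\mathbb E\sum_{\text{bridges}}F=\mathbb E\int F\,d\nu=\frac1n\,\mathbb E\sum_{u\in T,\,|u|>2r}F(T,o,u).\tag{4}$$

**Theorem 3.2.** Let $K,M\le(\log n)^5$, and let $v_1,\dots,v_M$ be independent uniform vertices of $G$. Take $M$ copies $(B_i,\hat y_i)$ of $(B',\hat y)$ that share $B$ and are independent given $B$. There is a coupling under which, w.h.p., the labeled $r$-balls of $s,v_1,\dots,v_M$ equal $B,B_1,\dots,B_M$, and
$$\big|y_{v_i}^{(k)}-\hat y_i^{(k)}\big|\le n^{-1}N^{-1/4}\qquad\text{for all }i\le M,\ k\le K.$$
Moreover, w.h.p. the difference is zero for all $i\le M$ and $k\le\ell+h/2$.

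The error is smaller than $e^{-C\ell}/n$ for every fixed $C$. This precision is needed because the community signal is only of order $\theta^k/n$.

## 4 GPR-Based SE Community Detection

### 4.1 Signal and Noise

**Characterization of the signal.** After $k>\ell$ steps, the two communities are separated by a relative shift of order $\theta^k$. The shift is visible when it exceeds $e^{-J(k-\ell)}$.

**Lemma 4.1.** Fix $x\in(0,0.9]$ and let $k=\lceil(1+x)\ell\rceil$. Suppose that $d\ge c\ell$ and $J(k-\ell)\ge Lk+c\ell$. Then there are a constant $c'>0$ and a function $g$ of the $r$-ball of the seed such that, for a uniform vertex $v$,
$$\sigma_s\sigma_v\big(ny_v^{(k)}-g\big)\ge c'\theta^k\quad\text{w.h.p.}$$

**Characterization of the noise.** The noise comes from walks that follow one of the few nearly shortest paths and spend their remaining time in a pendant path. For fixed $\delta>0$, put
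$$k_0=\Big\lceil\ell+\frac{\delta\ell}{\log d}\Big\rceil,\qquad b_{k_0}=\frac{e^{-2\delta\ell}}n,\qquad b_k=\frac{e^{-J(k-\ell)-2\delta\ell}}n\quad(k>k_0).$$

**Lemma 4.2.** Suppose that $K\le\log^3n$ and $J(K)=o(\log n)$. Then w.h.p. the unlabeled trees $B,B'$ are such that $\nu(w_k\ge b_k)\ge e^{\delta\ell/2}$ for all $k_0\le k\le K$.

### 4.2 The Threshold and the Weights That Attain It

**Theorem 4.3.** Fix $\varepsilon\in(0,1)$ and let $d_*$ be given by (1). All limits are in probability.

1) Suppose that $d\ge(1+\varepsilon)d_*$. If $\theta\le1/\sqrt2$, set $x=\varepsilon/4$. Otherwise set $x=L/\big(\mu(L_m-L_{m+1})\big)$, with $m$ as in (2). The GPR with all its weight on step $k=\lceil(1+x)\ell\rceil$ has $\mathrm{Rec}(\gamma)\to1$.

2) Suppose that $d\le(1-\varepsilon)d_*$ and $K=o(\log^3n/d^2)$. Then
$$\sup_{\gamma\in[0,\infty)^{K+1}}\Big|\mathrm{Rec}(\gamma)-\frac12\Big|\to0.$$

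3) Suppose that $d=o(\log n)$ and $K=o(\log^3n/d^2)$. Then the conclusion of 2) holds with the supremum restricted to weights satisfying $\gamma_{k+1}\le\gamma_k/\theta$ for all $k$.

Parts 2) and 3) also hold for the unnormalized GPR.

**Remarks on Theorem 4.3.** The supremum in 2) is taken after the graph and the labels are drawn, so it covers learned weights. Its length condition allows $K=C\log n$ for every fixed $C$, which is an unbounded multiple of the typical distance $\ell$. In contrast, the walk in 1) has length at most $\lceil1.9\ell\rceil$.

Part 3) covers PPR with any damping factor. It also covers both forms of IPR in [1], namely $\gamma_k=\theta^{-k}$ and $\gamma_k=\theta^k/(\phi+\theta^k)^2$. Thus [1] is right that the weights should increase, but on sparse graphs the rate $\theta^{-k}$ is too slow.

Since $d$ may diverge arbitrarily slowly, 2) has a consequence at bounded degree. Fix $a,\varepsilon>0$ and take $K=(\log n)^{3-a}$. For every sufficiently large constant $d$,
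$$\limsup_{n\to\infty}\ \mathbb P\Big(\sup_\gamma\mathrm{Rec}(\gamma)>\tfrac12+\varepsilon\Big)\le\varepsilon.$$
Otherwise, a diagonal sequence with $d\le\log\log n$ would contradict 2). So GPRs fail arbitrarily far above the Kesten–Stigum threshold $d\theta^2=1$.

## 5 Discussion and Future Directions

The results are asymptotic, and they leave several questions open.

(1) The lower bounds use nonnegativity, which is part of the definition of a GPR in [1]. Signed weights could cancel the contribution of particular traps, and we do not know their threshold.

(2) We do not treat walks of length $\log^3n/d^2$ or more. At that scale, the relevant traps are polynomially rare and the noise falls below the error in Theorem 3.2.

(3) We expect that with $S$ seeds, $\ell$ should be replaced by $\log(n/S)/\log d$. This extension, the case of unequal blocks, and the exact threshold of heat-kernel PageRank remain to be established.

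# Supplement

## A Proofs of the Results in Section 3

### A.1 Proof of Lemma 3.1

**Traps.** Let $\kappa=\lceil\eta^{-2}\rceil$. No vertex is bad at stage $0$. A vertex is bad at stage $i+1$ if it has at most $\sqrt d$ children, or at least $\kappa$ children that are bad at stage $i$. A vertex is *bad* if it is bad at some stage, and *good* otherwise. This depends only on its descendants. A *trap* is a connected component of bad vertices.

For a vertex that is bad at stage $i+1$, let $U_{i+1}$ consist of that vertex and the sets $U_i$ of its children that are bad at stage $i$. Put $\xi=e^{(1-\eta)d}$ and $G_i=\mathbb E[\xi^{|U_i|};\ o\text{ bad at stage }i]$. Then
$$G_{i+1}\le\xi\,\mathbb P\big(\mathrm{Poi}(d)\le\sqrt d\big)(1+G_i)^{\sqrt d}+\xi\sum_{a\ge\kappa}\frac{(dG_i)^a}{a!}.$$
Suppose that $G_i\le e^{-\eta d/2}$. The first term is then at most $e^{-\eta d+O(\sqrt d\log d)}$, and the second is at most $e^d(de^{-\eta d/2})^\kappa$. Hence $G_{i+1}\le e^{-\eta d/2}$.

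By induction and monotone convergence, all traps are finite, $\mathbb P(o\text{ good})\ge1/2$, and
$$\mathbb P(o\text{ lies in a trap of size }m)\le e^{-(1-\eta)md}.\tag{5}$$
Every good vertex has at least two good children, so it is the root of an infinite binary tree.

**Exit times.** Fix $m\ge1$, and set $\varphi=(1-\eta)\pi/(2m)$ and $z=\cos\varphi\ge\eta$. We claim that in an infinite tree, the exit time $\tau$ from a trap of size at most $m$ satisfies
$$\mathbb E_u\,z^{-\tau}\le1/\eta\quad\text{for every starting vertex }u\text{ in the trap}.\tag{6}$$

Keep one boundary edge of the trap and delete the others. This stochastically increases $\tau$. Orient the trap toward the remaining boundary edge. Let $m_u$ be the size of the subtree of $u$ in this orientation, and let $g_u=\mathbb E_uz^{-\tau_u}$, where $\tau_u$ is the hitting time of the parent of $u$. First-step analysis gives
$$\frac1{g_u}=z-\sum_{u'\text{ child of }u}(g_{u'}-z)$$
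whenever the right side is positive. We show by induction that
$$g_u\le\frac{\cos((m_u-1)\varphi)}{\cos(m_u\varphi)}=z+\sin\varphi\,\tan(m_u\varphi).$$
Indeed, $\tan$ is superadditive on $[0,\pi/2)$, so the bounds for the children imply
$$\frac1{g_u}\ge\cos\varphi-\sin\varphi\tan((m_u-1)\varphi)=\frac{\cos(m_u\varphi)}{\cos((m_u-1)\varphi)}.$$
The sizes $m_u$ strictly increase along the path to the exit. The product of the $g_u$ along this path is therefore at most $1/\cos(m\varphi)\le1/\eta$. This proves (6).

**A supermartingale.** Let $S_t$ be the number of steps up to time $t$ from a good vertex to a good child, minus twice the number of steps from a good vertex to its parent. An edge contributes at most $1$ to $S_k$ if it is crossed once, and at most $0$ otherwise. Thus $S_k\le Z_k$.

Put $\rho=(1-\eta)z$. Let $\psi=1$ on good vertices, and let $\psi(u)=\mathbb E_uz^{-\tau}\in[1,1/\eta]$ on traps of size at most $m$. Kill the walk when it visits a larger trap.

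On a fixed infinite tree, $z^{-t}\rho^{S_t}\psi(X_t)$ is a supermartingale. At a bad vertex, this follows from the definition of $\psi$. From a good vertex, the probability of moving to the parent or to a bad child is at most $\kappa/\sqrt d\le2\eta^6$. The expected one-step factor there is thus at most
$$z^{-1}\big(\rho+2\eta^5\rho^{-2}\big)\le1-\eta+C\eta^2\le1.$$
Consequently, from any starting vertex,
$$\mathbb E\big[\rho^{S_t};\ \text{not killed by time }t\mid T\big]\le z^t/\eta.\tag{7}$$

**The largest trap.** For $m\ge2$, let $A_m$ be the event that $T$ is infinite and the largest trap visited by time $k$ has size $m$. Split $A_m$ according to the first time $t$ at which a trap of that size is visited. By (7), the steps after $t$ contribute a factor at most $z^{k-t}/\eta$. For $t=0$, apply (5).

For $t\ge1$, the vertex $X_t$ is a previously unvisited child of the good vertex $X_{t-1}$, and $S_t=S_{t-1}$. Given the walk up to a first visit and the tree outside the subtree of the new vertex, that subtree is PGW. Replacing it by a tree with a good root changes no outside type and no outside trap, because $X_{t-1}$ is already good. Comparing the two cases and using (5) and (7), we see that the steps up to $t$ contribute at most
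$$\frac{e^{-(1-\eta)md}}{\mathbb P(o\text{ good})}\cdot\frac{z^{t-1}}\eta.$$

Sum over $t$ and apply Markov's inequality to $\rho^{S_k}$. This gives
$$\mathbb P(A_m,\ Z_k\le j)\le3(k+1)\eta^{-2}e^{2\eta j}e^{-(1-\eta)md}z^{k-j}.$$
Since $u\tan u\le-3\log\cos u$ on $[0,\pi/4]$, we have $-\log z\ge(1-3\eta)L_m$. Summing over $m\ge2$ yields the term containing $J$.

If all visited traps have size at most one, use (7) with $m=1$, for which $z\le2\eta$. This yields the term $(2\eta)^{k-j}$. Finally, the extinction probability $q$ is at most $e^{-d/2}$, so $\mathbb P(\mathcal H,\ T\text{ finite})\le(dq)^r\le1/N$. ∎

### A.2 Two Hitting Estimates

Call a walk on a tree *confined* if it stays within distance $h$ of the path between its endpoints. Let $H(u)$ be the probability, given $T$, that the walk ever visits $u$.

**Lemma A.1.** We have $\mathbb E\sum_{|u|=j}H(u)^2\le(C/d)^j$. Moreover, $(X_t)_{t\le k}$ is unconfined with probability at most $(k+1)(C/d)^h$.

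*Proof.* Fix a downward path and a vertex $u$ on it. Let $\mathsf C_u$ be the effective conductance from $u$ to infinity through its children off the path. From $u$, the probability of ever crossing a specified incident edge of the path is at most $1/(1+\mathsf C_u)$.

Each good child contributes at least $1/2$ to $\mathsf C_u$. In the many-to-one formula, the $\mathsf C_u$ are therefore independent and dominate $\frac12\mathrm{Poi}(d/2)$. Hence $\mathbb E(1+\mathsf C_u)^{-p}\le Cd^{-p}$ for $p=1,2$. Multiplying along the path proves the first claim.

An unconfined walk descends $h$ generations below some vertex and later returns to that vertex. At the first visit to the vertex, its subtree is PGW. Applying the same bound in both directions shows that this event has probability at most $d^h(C/d)^2(C/d^2)^{h-1}$. There are at most $k+1$ first visits. ∎

Call a span *short* if it is at most $\ell+h$, and *long* otherwise. By (4) and Lemma A.1,
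$$\mathbb E\int_{\rm long}w_k^2\,d\nu\le\frac1n\sum_{j>\ell+h}(C/d)^j\le n^{-2}N^{-1+o(1)}.\tag{8}$$

### A.3 Proof of Theorem 3.2

Condition on the labels and assume that $|\sum_v\sigma_v|\le n^{0.6}$. This assumption fails with probability at most $n^{-10}$, as does the bound $\Delta=(\log n)^{C_0+2}$ on all degrees. The following elementary estimates hold when at most $n^{0.1}$ vertices are excluded.

(a) The number of neighbors of a vertex among the remaining vertices equals $i$ with probability $(1+O(n^{-1/3}))\,\mathbb P(\mathrm{Poi}(d)=i)$, uniformly for $i\le n^{0.01}$. The same relative error holds for the expectation of any nonnegative nonincreasing function of this number.

(b) Sum a product of edge probabilities over the positions of new vertices. A new vertex hanging from a placed one gives a factor $d$. A path of length $j$ between fixed vertices $a,b$ gives $d^j(1+\theta^j\sigma_a\sigma_b)/n$. The relative error is $O(n^{-1/3})$ per new vertex.

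For structures with $n^{o(1)}$ vertices, the total relative error is $O(n^{-1/4})$. We also use the standard coupling of an exploration of expected size $n^{o(1)}$ with labeled PGW trees, which fails with probability at most $n^{-c}$.

Call a vertex *inner* if it is at distance less than $r$ from one of $s,v_1,\dots,v_M$. The $r$-balls consist of the edges at inner vertices. Reveal them and couple them with $B,B_1,\dots,B_M$. By Markov's inequality, the following event $\mathcal E$ holds w.h.p.:

- the balls are disjoint trees with at most $N^{10.1}$ vertices in total;
- at most $N^{12.1}$ ordered pairs of boundary vertices, including equal pairs, lie in one ball at distance at most $4h$.

A walk from $v_i$ to $s$ is *proper* if it avoids the other target balls and its union with $B_i\cup B$ is a tree. Its span and its confinement are defined in that tree. Its weight is the product of its transition probabilities.

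**Step 1: discarding walks.** The seed is uniform and independent of everything else. The expected weight of any class of walks from $v_i$ to $s$ is therefore $1/n$ times the probability that a walk from $v_i$ lies in that class, when its endpoint is declared to be $s$.

Explore the target balls, then the walk, and then the ball of its endpoint. By the tree coupling and Lemma A.1, the improper and unconfined walks have expected weight at most $n^{-1}N^{-1+o(1)}$ on $\mathcal E$. By (4), the same bound holds for unconfined walks in the model. W.h.p. all these contributions are below $n^{-1}N^{-1/3}$, for every $i$ and $k$.

**Step 2: short spans.** A bridge in $G$ is a path from some $\partial B_i$ to $\partial B$ whose interior avoids all balls. Its span is its length plus $2r$. In either setting, the *pattern* consists of the connecting paths of all short bridges, together with all edges at vertices within distance $2h$ of these paths.

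A confined walk along a short bridge visits only inner vertices and vertices within distance $2h$ of the connecting path. The balls and the pattern thus determine its weight. We show that the two patterns can be made equal w.h.p.

Condition on balls in $\mathcal E$. Each pair $(a,b)$ has short intensity at most $4N^{-19}$, so the total short intensity $\Lambda$ is at most $4N^{1.2}$. The expected number of pairs of short bridges with endpoints within distance $4h$ in a ball is
$$O\big(N^{12.1}(N^{10.1}N^{-19})^2\big)=o(1).$$
The expected number of new vertices in the pattern is at most $N^{12.1+10.1-19+2+o(1)}=o(N^6)$. So w.h.p. the model pattern has no such close endpoints and has at most $N^6$ new vertices.

Fix such a pattern, and write its model probability as $e^{-\Lambda}\Pi$. Here $\Pi$ is the product of the bridge intensities and the probabilities of the attached shapes. By (a) and (b), the expected number of copies of it in $G$, with the prescribed degrees, is $(1+o(1))\Pi$.

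Condition on one copy. Any further short bridge is of one of two kinds.

- It uses only unrevealed edges. The expected number of these is at most $\Lambda+o(1)$.
- It contains a path of unrevealed edges, of length at most $\ell+h-2r$, from a new pattern vertex to another such vertex or to a ball. The expected number of these paths is $O(N^6N^{10.1}N^{-19})=o(1)$.

Decreasing events of independent edges are positively correlated [19]. Hence no further short bridge exists, with probability at least $e^{-\Lambda-o(1)}$. In that case the copy is the entire pattern of $G$, and these events are disjoint for different copies.

Each typical pattern therefore has probability at least $(1-o(1))e^{-\Lambda}\Pi$ in $G$, uniformly. The two laws are at total variation distance $o(1)$, as required.

**Step 3: long spans.** Let $Y$ be the total weight of the long, proper, confined $k$-step walks from $v_i$ to $s$. Let $\bar Y$ be the conditional mean, given the balls, of its model counterpart. By (8), that counterpart differs from $\bar Y$ by more than $n^{-1}N^{-1/3}$ with probability at most $N^{-1/3+o(1)}$. We prove the same for $Y$.

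Given that the edges of a walk are present, the degree of each visited non-inner vertex is its known degree plus a number of further edges. Further edges between visited vertices have probability $n^{-1+o(1)}$ and can only lower the weight. The other further edges are independent across visited vertices.

Applying (a) and (b) to each shape of walk now gives
$$\mathbb E[Y\mid\text{balls}]=(1+O(n^{-1/4}))\bar Y.$$
For the same reasons, the weights of two walks that share no non-inner vertex factorize in expectation, with the same relative error. Also, $\bar Y\le N/n$ except with probability $1/N$.

It remains to show that pairs sharing a non-inner vertex have expected total product weight at most $n^{-2}N^{-1+o(1)}$ on $\mathcal E$. This expectation is $1/n$ times the probability that two conditionally independent walks from $v_i$ have a common endpoint and form such a pair.

Generate the walks by revealing all edges at each vertex they visit. We may assume that all degrees are at most $\Delta$. Distinguish cases by the number of independent cycles in the revealed graph.

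*At least two cycles.* This has probability at most $(\log n)^C/n^2$.

*No cycle.* By (a), each exploration history has at most twice its PGW probability. The two walks end at a common vertex of depth greater than $\ell+h$. By Lemma A.1, this has probability at most $n^{-1}N^{-1+o(1)}$.

*One cycle.* Consider the two $v_i$–$s$ paths defined by the walks. If they differ, their union consists of a common initial segment, two disjoint arms, and a common final segment. The rest of the revealed graph consists of trees attached to this union. By confinement, a vertex visited by both walks is within distance $h$ of a common segment. Some such vertex is not inner, so one of the common segments has length at least $h$. This conclusion also holds if the two paths coincide.

Suppose that it is the initial segment. First run each walk until it reaches distance $2h$ from $v_i$. On $\mathcal E$ no cycle has yet appeared. By confinement, the two stopping points have the same ancestor at depth $h$, which has probability at most $2(C/d)^h$ by Lemma A.1. Given this history, the remaining exploration finds a cycle with probability at most $(\log n)^C/n$. The product is at most $n^{-1}N^{-1+o(1)}$. For the final segment, reverse both walks. This changes their product weight by a factor at most $\Delta^2$.

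Chebyshev's inequality now gives the required concentration of $Y$. Since $KM=N^{o(1)}$, a union bound and Steps 1 and 2 prove the error estimate.

**Step 4: equality for $k\le\ell+h/2$.** By (4), w.h.p. no model bridge has span below $\ell-h/2$. By Step 2 the same holds in $G$. In the model, every contributing walk is then confined and short.

In $G$, take any $k$-step walk from $v_i$ to $s$. Consider its first visit to $B$ and its last earlier visit to a target ball. Erasing loops between these visits produces a short bridge, whose span is at least $k-h$. The first $r$ steps lie in $B_i$ and the last $r$ steps lie in $B$. At most $h$ of the remaining steps are not steps of the bridge.

Apart from its first and last $r$ steps, the walk therefore stays within distance $h$ of the bridge. By the form of the pattern, this bridge starts in $B_i$, and the walk is proper, confined and short. Step 2 then gives equality. ∎

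## B Proofs of the Results in Section 4

### B.1 Proof of Lemma 4.1

Since $N^{-1/4}=o(\theta^k)$, Theorem 3.2 allows us to work with $\hat y^{(k)}$. Note that $k=O(d)$. Lemma 3.1 and the hypothesis give
$$\beta:=\mathbb P(\mathcal H,\ Z_k\le\ell+h)\le\theta^ke^{-c\ell}.\tag{9}$$
By (4), the short bridges contribute at most $\beta$ to the mean of $n\hat y^{(k)}$. By (8), the long bridges concentrate around their conditional mean. Thus
$$n\hat y^{(k)}=Q+R+o_{\mathbb P}(\theta^k),$$
where
$$Q=n\int_{\rm long}w_k\,d\nu,\qquad R=n\int_{\rm long}\theta^{j-2r}\sigma_a\sigma_b\,w_k\,d\nu.$$

**The term $Q$ depends essentially only on the seed.** Consider the joint law of the unlabeled $r$-balls around $o$ and $X_k$, restricted to the event $|X_k|>\ell+h$. By (4), $Q$ is the density of this law with respect to the law of two independent balls.

Take two independent copies of the tree and the walk, each conditioned on $\mathcal H$. By (9), except with probability $O(\beta)$, they have at least $2\ell-k\ge2r+1$ common cut times.

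At the $(r+1)$-st common cut time, exchange the two subtrees just entered, together with the remaining parts of the walks. This preserves all offspring probabilities, all transition probabilities, and the set of common cut times. It is therefore a measure-preserving involution on the event that there are at least $2r+1$ common cut times. It fixes the two initial $r$-balls and exchanges the two final ones.

Conditionally on $\mathcal H$, the joint law of the initial and final balls is thus within total variation distance $O(\beta)$ of the product of its marginals. Let $g$ be the density of the second marginal with respect to the PGW ball law. Then
$$\mathbb E\big|Q-\mathbf 1_{\mathcal H}(B')\,g(B)\big|=O(\beta).$$
Since $\mathbb P(\mathcal H)\to1$, we obtain $Q=g(B)+o_{\mathbb P}(\theta^k)$.

**The term $R$ has the correct sign.** Call a walk *clean* if all its vertices have degree at least $d/2$. We claim that
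$$\mathbb E\big[\theta^{|X_k|};\ |X_k|>\ell+h,\ \text{walk not clean}\big]\le\theta^ke^{-c\ell}.\tag{10}$$
A walk is unclean with probability at most $(k+1)e^{-d/8}$. This handles $|X_k|\ge k-c_1\ell$ for a small constant $c_1$. For $|X_k|=j<k-c_1\ell$, apply Lemma 3.1. Its first two terms are negligible. For the last, the concave function $Lj+(1-3\eta)J(k-j)$ is at least $Lk+c\ell$ at both $j=\ell$ and $j=k$, and hence between them. This proves (10).

Since $\theta^{-2r}=e^{o(\ell)}$, we may replace $w_k$ in $R$ by the weight of the clean walks, at a cost of $o_{\mathbb P}(\theta^k)$. Write the result as
$$\theta^k\sum_{a,b}q(a,b)\,\theta^{-2r}\sigma_a\sigma_b,\tag{11}$$
where $q(a,b)\ge0$ depends only on the unlabeled balls.

For a boundary vertex $a$ of either ball, let $f(a)$ be the product of $\mathbf 1\{d_u\ge d/2\}/d_u$ over the strict ancestors $u$ of $a$. We show that
$$c\,f(a)f(b)\,\frac{d_s}d\le q(a,b)\le C\,f(a)f(b)\,\frac{d_s}d.\tag{12}$$

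A walk of span $k-2i$ makes $i$ steps toward $v$. Choose their times, bound each of their probabilities by $2/d$, and sum over the forward steps that they undo. This shows that the clean weight is at most $(2k/d)^i/i!$ times the clean weight of the direct path.

The connecting path of a bridge of span $j$ has $j-2r+1$ vertices, with independent degrees distributed as $D'=2+\mathrm{Poi}(d)$. Moreover,
$$1-3/d\le d\,\mathbb E\big[\mathbf 1\{D'\ge d/2\}/D'\big]\le1.$$
Summing over $i$ gives the upper bound in (12), with factor $\exp(2k/(d\theta^2))=O(1)$. The term $i=0$ gives the lower bound.

A walk that always moves to a uniform child reaches depth $r$ through vertices with at least $d/2$ children, except with probability $re^{-d/8}$. Since $r=o(d)$, it follows that $\sum_af(a)\to1$ in probability for each ball. Also $d_s/d\to1$ in probability. Hence $\sum_{a,b}q(a,b)\ge c$ w.h.p.

Given the shapes and the root labels, the sum in (11) has mean $\sigma_s\sigma_v\sum_{a,b}q(a,b)$. Suppose that $a,a'$ branch at depth $i$ and $b,b'$ branch at depth $i'$. The covariance of $\theta^{-2r}\sigma_a\sigma_b$ and $\theta^{-2r}\sigma_{a'}\sigma_{b'}$ is then $\theta^{-2i-2i'}-1$. The sum of $f$ below a vertex of depth $i$ is at most $(2/d)^i$. By (12), the conditional variance of the sum is at most
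$$C\Big(\frac{d_s}d\Big)^2\sum_{i+i'\ge1}\Big(\frac2{d\theta^2}\Big)^{i+i'}=o_{\mathbb P}(1).$$
Chebyshev's inequality completes the proof. ∎

### B.2 Proof of Lemma 4.2

Call a vertex *light* if its degree is at most $(1+\eta)d$. Deleting the offspring of all other vertices gives a branching process with offspring mean $(1-o(1))d$ and variance $o(d^2)$. By the second moment method, w.h.p. each ball has at least $(d/2)^r$ boundary vertices whose ancestors are all light. Assume this event.

For $\ell\le j\le(1+o(1))\ell$, consider bridges of span $j$ whose $v$–$s$ path is light. Their $\nu$-mass is at least $d^{j-\ell}e^{-o(\ell)}$. The direct walk along each has weight at least $n^{-1}d^{\ell-j}e^{-o(\ell)}$. Taking $j=k_0$ proves the claim for $k=k_0$.

For $k>k_0$, let $m$ attain $J(k-\ell)$. Let $j$ be the least integer with the parity of $k$ such that
$$j\ge\ell+\frac{md+\delta\ell}{\log d}.$$
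Since $md\le J(K)=o(\log n)$, we have $j=(1+o(1))\ell$, uniformly in $k$. If $k\le j$, the light bridges of span $k$ already prove the claim.

If $k>j$, take light bridges of span $j$ in which a pendant path $u_1,\dots,u_m$ is attached to $a$. The number of children of $a$ that start such a path is Poisson with mean $(de^{-d})^m$. This requirement therefore retains a fraction at least $e^{-md}$ of the mass, which leaves at least $e^{\delta\ell-o(\ell)}$.

The walk on the pendant path, killed at $a$, has eigenfunction $u_i\mapsto\sin(i\pi/2m)$ with eigenvalue $e^{-L_m}$. For even $t$, all terms in the spectral expansion of a return probability are nonnegative. Its $t$-step return probability at $u_1$ is thus at least
$$\frac{2\sin^2(\pi/2m)}{2m}\,e^{-L_mt}\ge m^{-3}e^{-L_mt}.$$
Insert one excursion of length $k-j$ into the direct walk. This gives
$$w_k\ge n^{-1}\exp\big(-md-\delta\ell-L_m(k-\ell)-o(\ell)\big)\ge b_k.\qquad∎$$

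### B.3 Proof of Theorem 4.3

**Part 1).** Section C verifies the hypotheses of Lemma 4.1. That lemma shows that the threshold $g/n$, which is the same for all vertices, misclassifies an expected fraction $o(1)$ of them. The top $|V_s|$ vertices therefore differ from $V_s$ in $o_{\mathbb P}(n)$ places.

**Parts 2) and 3).** By (3), $J(K)=o(\log n)$. We may thus choose $h$ so that $\log N/(\ell+J(K))\to\infty$. Fix $\delta>0$ small in terms of $\theta$ and $\varepsilon$.

*Step 1: changing the label of the target.* Keep each edge of $B'$ independently with probability $\theta$. Give each resulting cluster an independent uniform label, except for the cluster of the root. Giving the root cluster the label $+$ or $-$ couples the two conditional labelings of $B'$. They differ at a given boundary vertex with probability $\theta^r$.

Couple the two Poisson processes through the minimum of their intensities, and denote the resulting vectors by $\hat y^+$ and $\hat y^-$. The bridges that belong to only one process have mean intensity $2\theta^{j-r}\nu$. By (4), the expected number of these with span below $k_0$ is $O(\theta^{\ell-r}e^{\delta\ell})=o(1)$. The others have expected total $k$-step weight at most
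$$\frac{2\theta^{-r}}n\,\mathbb E\big[\theta^{|X_k|};\ |X_k|\ge\ell\big].$$

Put $L'=L-2\eta$, and note that $\eta J(K)=o(\ell)$. Apply Lemma 3.1 to each value $j$ of $|X_k|$. The concave function $L'j+J(k-j)$ takes its minimum over $[\ell,k]$ at an endpoint. Hence the last display is at most
$$n^{-1}e^{o(\ell)}\big(e^{-L'k}+e^{-L\ell-J(k-\ell)}\big).$$
Define $e_k=0$ for $k<k_0$, and
$$e_k=n^{-1}e^{\delta\ell}\big(e^{-L'k}+e^{-L\ell-J(k-\ell)}\big)\qquad(k\ge k_0).\tag{13}$$
By Markov's inequality, w.h.p. $|\hat y^{+,(k)}-\hat y^{-,(k)}|\le e_k$ for all $k\le K$. The errors in Theorem 3.2 are also at most $e_k$, because $k_0\le\ell+h/2$. None of these events depends on $\gamma$.

*Step 2: the change is smaller than the noise.* Let $b(\gamma)=\max_{k_0\le k\le K}\gamma_kb_k$, with an empty maximum equal to zero. We claim that, uniformly over the allowed weights,
$$\gamma\cdot e\le b(\gamma)/3.\tag{14}$$
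As $K=e^{o(\ell)}$, it suffices to bound each $\gamma_ke_k$ by $e^{-c\ell}b(\gamma)$. The second term of (13) is at most $e^{(3\delta-L)\ell}b_k$, so only the first term needs attention.

In part 2), we have $\mu d\le(1-\varepsilon)L\ell$ for large $n$. Apply (3) with $L'$ in place of $L$, and use the continuity of $\mu$. This gives
$$L'k\ge J(k-\ell)+(\varepsilon L-o(1))\ell.$$
The first term of (13) is therefore at most $e^{(3\delta-\varepsilon L+o(1))\ell}b_k$.

In part 3), fix $m$ with $L_m\le L/2$. For $k\ge\ell+3md/L$, we have $L'(k-\ell)\ge J(k-\ell)$, so the first term is at most $e^{o(\ell)}$ times the second. For smaller $k$, we have $\eta k=o(\ell)$ and $\gamma_k\theta^k\le\gamma_{k_0}\theta^{k_0}$. The product of $\gamma_k$ and the first term is then at most $e^{(3\delta-L+o(1))\ell}\gamma_{k_0}b_{k_0}$. This proves (14).

*Step 3: anti-concentration.* Condition on labeled balls satisfying the conclusion of Lemma 4.2. Suppose that $b(\gamma)>0$ and that the maximum is attained at $k$. The number of bridges with $w_k\ge b_k$ is Poisson with mean at least $(1-\theta)e^{\delta\ell/2}$. Since $\gamma\ge0$, each of them adds at least $b(\gamma)$ to $\gamma\cdot\hat y$.

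Generate these bridges as an initial segment of an i.i.d. sequence, and condition on that sequence and on all other bridges. At most one value of the Poisson count puts $\gamma\cdot\hat y$ in a given interval of length less than $b(\gamma)$. By (14),
$$\sup_\tau\ \mathbb P\big(|\gamma\cdot\hat y-\tau|\le\gamma\cdot e\ \big|\ B,B'\big)\le Ce^{-\delta\ell/4}.\tag{15}$$
If instead $b(\gamma)=0$, then $\gamma\cdot e=0$ and the coupled scores agree exactly. Combining both cases with Step 1, we obtain
$$\sup_{\gamma,\tau}\Big|\mathbb E\big[\sigma_v\mathbf 1\{\gamma\cdot\hat y>\tau\}\ \big|\ B\big]\Big|\to0\quad\text{in probability}.\tag{16}$$

*Step 4: returning to the graph.* For $M$ i.i.d. samples and a class of sets of VC dimension $V$, the expected maximal difference between empirical and true probabilities is $O(\sqrt{V/M})$ [20]. Half-spaces and slabs in $\mathbb R^{K+2}$, restricted to either label, have $V=O(K+1)$. Take $M=\lceil\log^4n\rceil$.

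Uniformly in $\gamma$ and $\tau$, consecutive quantities in the following list differ by $o_{\mathbb P}(1)$:
$$\frac1n\sum_v\sigma_v\mathbf 1\{\gamma\cdot y_v>\tau\},\qquad\frac1M\sum_i\sigma_{v_i}\mathbf 1\{\gamma\cdot y_{v_i}>\tau\},$$
$$\frac1M\sum_i\sigma_{v_i}\mathbf 1\{\gamma\cdot\hat y_i>\tau\},\qquad\mathbb E\big[\sigma_v\mathbf 1\{\gamma\cdot\hat y>\tau\}\mid B\big].$$
The first comparison is the VC bound given the labeled graph and the seed. The third is the VC bound given $B$.

For the second comparison, use Theorem 3.2. The two indicators can differ only if $b(\gamma)>0$ and $|\gamma\cdot\hat y_i-\tau|\le\gamma\cdot e$. By (15) and the VC bound, the fraction of such indices is uniformly $o_{\mathbb P}(1)$.

By (16), every upper level set of every allowed GPR therefore contains the two labels in equal numbers, up to a uniform error $o_{\mathbb P}(n)$. After averaging over ties, the indicator of the top $|V_s|$ vertices is a convex combination of the indicators of two such sets. Hence $\mathrm{Rec}(\gamma)\to1/2$ uniformly.

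For the unnormalized GPR, discard the $o_{\mathbb P}(n)$ isolated vertices and replace $\tau$ by $\tau/d_v$. The shape of $B'$ determines $d_v$, so Steps 1–3 are unchanged. In Step 4, add $1/d_v$ as a coordinate. ∎

## C Derivation of the Threshold Constant

The function $-\log\cos u$ has a power series in $u^2$ with positive coefficients. Hence $L_m$ is decreasing and convex in $m$, and $m^2L_m$ is decreasing. In particular, $L_m\le4L_2/m^2$. Choosing $m=2+\lfloor(t/d)^{1/3}\rfloor$ gives the bound on $J$ in (3).

If $L\ge L_2$, then $J(t)-Lt$ is nonincreasing, and its maximum is $J(0)=2d$.

If $L_{m+1}<L\le L_m$, put $t_*=d/(L_m-L_{m+1})$. By convexity, both $m$ and $m+1$ attain $J(t_*)$. The slope of $J$ thus passes through $L$ at $t_*$, and
$$\max_t\big(J(t)-Lt\big)=md+(L_m-L)t_*=\mu d.$$
This proves (3).

It remains to verify the hypotheses of Lemma 4.1 in part 1) of Theorem 4.3. Put $d_0=L\ell/\mu$. The assumption $d\ge(1+\varepsilon)d_*$ implies that $d\ge(1+\varepsilon/2)d_0$ for large $n$.

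If $\theta\le1/\sqrt2$, then $x=\varepsilon/4$, and
$$J(x\ell)\ge2d\ge L(1+x)\ell+\varepsilon L\ell/4.$$
Otherwise $x\ell=d_0/(L_m-L_{m+1})$, which is the maximizer $t_*$ for degree $d_0$. Raising the degree from $d_0$ to $d$ increases $J$ by at least $2(d-d_0)$. Therefore
$$J(x\ell)\ge Lx\ell+\mu d_0+2(d-d_0)\ge L(1+x)\ell+\varepsilon d_0.$$
Finally, in this case the monotonicity of $m^2L_m$ gives
$$x\le\frac{L_m}{m(L_m-L_{m+1})}\le\frac{(m+1)^2}{m(2m+1)}\le0.9.\qquad∎$$
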